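\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stability in Value and Optimal Risk Bounds\\ for Smooth Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Li, Yi and Liu used gradient stability to prove dimension-free excess risk bounds of order $\log^2(n)/n^2$ for smooth Lipschitz losses under the Polyak--\L ojasiewicz (PL) condition and low noise. Nguyen-Cung and Nguyen removed the logarithm. The stability term in both bounds contains the squared condition number $\kappa^2$ and a global Lipschitz constant. We remove this term when the empirical risks are PL. For convex losses and $n\gtrsim\kappa\log(1/\delta)$, the excess risk is controlled by the squared deviation of one sample mean, the empirical gradient at the population optimum. Only a second moment is required. For nonnegative nonconvex losses the same holds with the usual term $\kappa F^*\log(1/\delta)/n$ added, where $F^*$ is the optimal risk. Matching lower bounds identify the low-noise rate of empirical risk minimization up to universal constants.
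\end{abstract}

\section{Introduction}

Algorithmic stability gives generalization bounds that do not depend on the dimension \citep{be02}. A model is usually fitted to one sample, so one wants such bounds with probability $1-\delta$ at a cost logarithmic in $1/\delta$. Throughout, $p=\log(1/\delta)$. Building on \citep{fv19,bkz20}, Klochkov and Zhivotovskiy \citep{kz21} obtained excess risk $O(p\log(n)/n)$ for strongly convex Lipschitz losses.

Smoothness allows faster rates. Suppose that the losses are nonnegative, $\gamma$-smooth and $M$-Lipschitz, and that the empirical and population risks are $\mu$-PL. Put $\kappa=\gamma/\mu$. Zhu, Li, Yi and Liu \citep{zhu} proved that, for $n\gtrsim\kappa^2p$, empirical risk minimization (ERM) has excess risk at most of order
\begin{equation}\label{eq:old}
\frac{\kappa F^*p}{n}+\frac{\kappa^2M^2p^2\log^2n}{\mu n^2}.
\end{equation}
They gave analogous bounds for projected gradient descent (PGD) and stochastic gradient descent (SGD). The gradient stability bound of Nguyen-Cung and Nguyen \citep[Section~2.2]{nn26b} removes $\log^2n$ from \eqref{eq:old} and needs only $n\gtrsim\kappa p$. The factor $\kappa^2M^2$ remains, because the worst-case gradient stability of ERM is of order $\kappa M/n$. At $n\asymp\kappa p$ the second term is then of order $M^2/\mu$, which bounds the excess risk of every point. This raises a question.

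\emph{Must a dimension-free high probability risk bound pay for the worst-case stability of the minimizer?}

We show that it need not. Let $w^*$ minimize the population risk $F$, let $F_S$ be the empirical risk, and let $\varepsilon$ bound both the root mean square and the $(1-\delta)$-quantile of $\|\nabla F_S(w^*)-\nabla F(w^*)\|$. For smooth convex losses with PL empirical risks and $n\gtrsim\kappa p$, every empirical minimizer $\hat w$ satisfies
\[
F(\hat w)-F^*\lesssim\varepsilon^2/\mu
\]
with probability $1-O(\delta)$. For nonnegative losses that are not convex, one adds $\kappa F^*p/n$.

The proof studies the optimal value of the empirical problem. Given a sample and an independent copy, there are $2^n$ ways to choose one observation from each pair. We perturb the $2^n$ optimal values by a random linear function. A choice that overfits is unusually likely to be a local minimum of the perturbed values. The PL condition and a ballot theorem show that it is then the global minimum with constant probability. There is only one global minimum, so few choices overfit. Adding a suitable quadratic to the optimal value removes the gradient noise at $w^*$ from the ballot step.

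Our contributions are as follows; Table~\ref{tab} compares the rates.
\begin{itemize}
\item We prove an exponential inequality whose sensitivities are evaluated at the observed sample and may be unbounded (Theorem~\ref{thm:exp}). It reduces the excess risk to the deviation of a sample mean, with no Lipschitz assumption (Theorem~\ref{thm:main}).
\item For ERM we remove $\kappa^2\log^2n$ from \eqref{eq:old}, replace $M$ by a gradient bound at $w^*$ alone, and gain a further logarithmic factor at very low noise. The resulting rate is optimal in the low-noise range (Theorems~\ref{thm:erm} and~\ref{thm:lower}). For convex losses we also improve the leading term: $p$ multiplies only the operator norm of the gradient covariance.
\item The bounds hold for all approximate minimizers at once, and so apply to PGD and SGD. For unconstrained SGD, $O(n)$ iterations give the low-noise rate $O(1/n^2)$, where \citep{zhu} uses order $n^2$ iterations.
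\end{itemize}

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.5}
\caption{High probability bounds for ERM with nonnegative smooth losses. Each is $\kappa F^*p/n$ plus the term shown. Here $M$ is a Lipschitz constant, $M_*\le M$ bounds the gradients at $w^*$, and $L\ge1$ is defined in \eqref{eq:rate}. SC means strongly convex. The third row is the bound of \citep[Section~2.2]{nn26b} with gradient stability $\kappa M/n$.}
\label{tab}
\small
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Assumptions & Sample size & Second term\\ \hline
\citep{zyj17} & convex losses; $F$ Lipschitz, SC & $\tilde\Omega(\kappa d)$ & $M_*^2p^2/(\mu n^2)$\\ \hline
\citep{zhu} & Lipschitz; $F$ and $F_S$ PL & $\Omega(\kappa^2p)$ & $\kappa^2M^2p^2\log^2(n)/(\mu n^2)$\\ \hline
\citep{nn26b} & Lipschitz; $F$ PL; stable ERM & $\Omega(\kappa p)$ & $\kappa^2M^2p^2/(\mu n^2)$\\ \hline
Theorem~\ref{thm:erm} & $F_S$ PL & $\Omega(\kappa p)$ & $M_*^2p^2/(\mu n^2L^2)$\\ \hline
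Theorem~\ref{thm:lower} (lower bound) & Lipschitz, SC losses; low noise & $\Omega(\kappa p)$ & $M_*^2p^2/(\mu n^2L^2)$\\ \hline
\end{tabular}
\end{table}

\paragraph{Notations.}
Let $S=(z_1,\dots,z_n)$ and $S'=(z_1',\dots,z_n')$ be independent i.i.d.\ samples from a law $\rho$ on $\cZ$, and let $Z\sim\rho$. For $I\subseteq[n]$, the sample $S^I$ has $z_i'$ in place of $z_i$ for $i\in I$. Write $Pg=\int g\,d\rho$ and $P_Sg=\frac1n\sum_ig(z_i)$. For a loss $f:\R^d\times\cZ\to\R$, put $F(w)=Pf(w;\cdot)$ and $F_S(w)=P_Sf(w;\cdot)$. The set $\cW\subseteq\R^d$ is closed and convex. We assume that $F$ is finite and has a minimizer $w^*$ on $\cW$, with $\E\|\nabla f(w^*;Z)\|^2<\infty$. Set $F^*=F(w^*)$ and
\[
\cE(w)=F(w)-F^*,\qquad \Delta_S(w)=F_S(w)-\inf_{\cW}F_S,\qquad \xi(z)=\nabla f(w^*;z)-\nabla F(w^*).
\]
Let $\xi_S=P_S\xi$, let $\Sigma$ be the covariance of $\xi(Z)$, and let $\sigma^2=\operatorname{tr}\Sigma$. Norms are Euclidean for vectors and operator norms for matrices. We take $0<\delta\le1/e$ and $0<\mu\le\gamma$. The symbol $\lesssim$ hides only universal constants. All functions and selections of minimizers are taken measurable.

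\section{Related Work}

High probability bounds under uniform stability were developed in \citep{be02,fv19,bkz20} and extended to gradients in \citep{fl24,zhu}. Nguyen-Cung and Nguyen removed the last factor $\log n$, first for real-valued sums \citep{nn26a} and then in Hilbert spaces \citep{nn26b}. The resulting generalization bound is sharp for general uniformly stable algorithms \citep{dew26,nn26b}. We therefore use more about ERM than its uniform stability.

Generalization under the empirical PL condition was studied in \citep{cp18}, and Lei and Ying \citep{ly21} proved optimistic bounds in expectation without Lipschitz continuity. The closest work is \citep{nn26b}. Besides the bound in Table~\ref{tab}, it uses differences of the empirical optimal value for Lipschitz losses. It also compares risks across minimizers to obtain a low-noise $O(1/n^2)$ bound for all smooth empirical minimizers, without population PL. We do not claim these features as new. Our quantitative comparison is with the bound displayed in Section~2.2 of that paper only. For any other bound on ERM in the same parameters, the comparison is through our lower bound.

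Uniform convergence of gradients gives $O(1/n^2)$ rates under curvature of the population risk alone, but for general losses it needs $n\gtrsim d$ \citep{zyj17,xz20}. For smooth strongly convex losses there is an elementary dimension-free bound $O(\kappa\|\xi_S\|^2/\mu)$; see \eqref{eq:crude} and compare \citep{ssss09}. It loses a factor $\kappa$ already in the leading term. Confidence boosting \citep{hs16,ddxz21} handles heavy tails by changing the estimator, whereas we analyze ERM itself.

Our proof borrows several ideas. In \citep{nn26a}, a product over the discrete cube is read as the expected number of fixed points of a random map, and that number is bounded by a second moment argument under uniform sensitivities. We start from the same interpretation but count global minima, as in perturb-and-MAP sampling \citep{py11}. We also use the ballot theorem \citep{tak67} and the stopping argument of Hoffmann-J\o rgensen \citep{hj74}.

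\section{Stability and Generalization}\label{sec:main}

We first state the regularity conditions. We then give the exponential inequality and the risk bound that follows from it. Let $N(w)=\{y:\ip{y}{u-w}\le0\text{ for all }u\in\cW\}$ be the normal cone at $w\in\cW$.

\begin{definition}
A differentiable function $G:\R^d\to\R$ is $\gamma$-smooth if $\nabla G$ is $\gamma$-Lipschitz. It is $\mu$-PL on $\cW$ if
\begin{equation}\label{eq:pl}
G(w)-\inf_{\cW}G\le\frac{1}{2\mu}\|\nabla G(w)+y\|^2\qquad\text{for all }w\in\cW,\ y\in N(w).
\end{equation}
\end{definition}

For $\cW=\R^d$ this is the usual PL condition. For any $\cW$ it holds when $G$ is $\mu$-strongly convex. The proof of Theorem~\ref{thm:main} uses it only through quadratic growth and at population or empirical minimizers, with $y$ the negative gradient of the risk being minimized. If minimizers are stationary and quadratic growth holds, as in the applications of \citep{zhu}, the case $y=0$ suffices.

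\subsection{An Exponential Inequality via Stability in Value}

\begin{definition}[Stability in Value]
Let $\cG\subseteq\cZ^n$. A function $\Phi:\cG\to\R$ is stable in value, with slopes $a_i=a_i(S,S')\in\R$ and sensitivities $b_i=b_i(S,S')\ge0$, if
\begin{equation}\label{eq:value}
\Phi(S^I)-\Phi(S)\ge\sum_{i\in I}a_i-\Big(\sum_{i\in I}b_i\Big)^2
\end{equation}
for all $S,S'$ and $I\subseteq[n]$ such that $S,S^I\in\cG$.
\end{definition}

\begin{theorem}\label{thm:exp}
If $\Phi$ is stable in value, then for every $\lambda>0$,
\[
\E\bigg[\mathbf 1\{S\in\cG\}\Big(1-4\lambda\sum_{i=1}^nb_i^2\Big)_+\prod_{i=1}^n\frac{e^{\lambda a_i}}{\cosh(\lambda a_i)}\bigg]\le1.
\]
\end{theorem}

\begin{remark}
The basic example is $\Phi(S)=n\min_\cW F_S$, with $\cG$ the set of samples for which $F_S$ is $\mu$-PL. If $\hat w$ minimizes $F_S$, then \eqref{eq:pl} gives \eqref{eq:value} with
\[
a_i=f(\hat w;z_i')-f(\hat w;z_i),\qquad b_i=\frac{\|\nabla f(\hat w;z_i')-\nabla f(\hat w;z_i)\|}{\sqrt{2\mu n}}.
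\]
Thus $\frac1n\sum_ia_i$ is the gap between test and training loss. The inequalities in \citep{bkz20,zhu,nn26a,nn26b} use suprema of sensitivities over all samples. Here only the mean square of the gradients at the fitted point appears.
\end{remark}

\subsection{Optimal Excess Risk Bounds}

\begin{assumption}\label{ass}
Every $f(\cdot;z)$ is $\gamma$-smooth on $\R^d$, and one of the following holds.
\begin{itemize}
\item[(a)] Every $f(\cdot;z)$ is convex. In this case put $\nu=0$.
\item[(b)] Every $f(\cdot;z)$ is nonnegative. In this case put $\nu=\gamma F^*$.
\end{itemize}
\end{assumption}

Put $\Lambda=\kappa$ if (a) holds or if $w^*$ minimizes $F$ over all of $\R^d$. Otherwise put $\Lambda=n/p$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let Assumption~\ref{ass} hold and let $n\ge C\kappa p$. Let $\varepsilon>0$ satisfy
\begin{equation}\label{eq:eps}
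\E\|\xi_S\|^2\le\varepsilon^2,\qquad\Prob(\|\xi_S\|>\varepsilon)\le\delta,
\end{equation}
and put
\[
\tau=\frac{\varepsilon^2}{\mu}+\frac{\nu p}{\mu n}.
\]
\begin{itemize}
\item[(i)] If $F_S$ is $\mu$-PL for every $S\in\cZ^n$, then with probability at least $1-C\delta$,
\[
F(w)-F^*\le C\big(\tau+\Lambda\,\Delta_S(w)\big)\qquad\text{for all }w\in\cW.
\]
\item[(ii)] When $F_S$ is $\mu$-PL, let $v_S$ be a minimizer of $F_S$ nearest to $w^*$. With no assumption on the other samples,
\[
\Prob\big(F_S\text{ is $\mu$-PL and }F(v_S)-F^*>C\tau\big)\le C(\delta+\delta^2\log\kappa).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Fix any centered law for $\xi$ and take $f(w;z)=\frac\mu2\|w\|^2+\ip{\xi(z)}{w}$ on $\R^d$. ERM then has excess risk exactly $\|\xi_S\|^2/(2\mu)$. In case (a), the theorem says that ERM on any problem with the same noise law obeys a bound given by the mean and the quantile of the excess risk of this quadratic problem. The condition number enters only through the sample size. Any deviation inequality for sample means can be used to choose $\varepsilon$, including inequalities for heavy tails.
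\end{remark}

\begin{remark}
Part (i) holds for all $w$ on one event, so the algorithm may be randomized or unstable. Its curvature hypothesis is the empirical PL condition, which \citep{zhu} assumes for all three of its algorithms. Part (ii) covers problems where that condition holds only with high probability. We do not improve the bound of \citep{nn26b} for a general stable algorithm when only the population risk is PL.
\end{remark}

\section{Application}

In the upper bounds of this section, Assumption~\ref{ass} holds, every $F_S$ is $\mu$-PL, and $n\ge C\kappa p$ for a large enough universal $C$. To compare with \eqref{eq:old}, we also assume $\|\nabla f(w^*;Z)\|\le M_*$ almost surely. Let $s^2=\sigma^2$ in case (a) and $s^2=2\gamma F^*$ in case (b). Define
\begin{equation}\label{eq:rate}
\cR=\frac{s^2p}{\mu n}+\frac{M_*^2p^2}{\mu n^2L^2},\qquad L=\log\Big(e+\frac{M_*^2p}{ns^2}\Big),
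\end{equation}
with $\cR=0$ if $s=0$.

\subsection{Empirical Risk Minimizer}

\begin{theorem}\label{thm:erm}
With probability at least $1-\delta$, we have $\cE(w)\lesssim\cR+\Lambda\Delta_S(w)$ for all $w\in\cW$. In particular, in case (b) every empirical minimizer $\hat w$ satisfies
\begin{equation}\label{eq:ermb}
F(\hat w)-F^*\lesssim\frac{\kappa F^*p}{n}+\frac{M_*^2p^2}{\mu n^2L^2}.
\end{equation}
In case (a), with probability at least $1-\delta$, every empirical minimizer also satisfies
\begin{equation}\label{eq:erma}
F(\hat w)-F^*\lesssim\frac{\operatorname{tr}\Sigma+\|\Sigma\|p}{\mu n}+\frac{M_*^2p^2}{\mu n^2}.
\end{equation}
\end{theorem}

\begin{remark}
When $F^*\lesssim M^2p/(\gamma n)$, the whole bound \eqref{eq:ermb} is smaller than \eqref{eq:old} by a factor of order at least $\kappa^2\log^2n$. It is smaller than the third row of Table~\ref{tab} by a factor of order at least $\kappa^2$. For nonnegative convex losses we have $\|\Sigma\|\le\operatorname{tr}\Sigma\le2\gamma F^*$. So \eqref{eq:erma} also improves the leading term, by a factor of order at least $\min\{p,\operatorname{tr}\Sigma/\|\Sigma\|\}$.
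\end{remark}

The next result concerns the sharpness of the rate, the sample size, and the coefficient of the optimization error.

\begin{theorem}\label{thm:lower}
Fix $0<\mu\le\gamma$. Each statement below holds for some problem with nonnegative, $\gamma$-smooth, $\mu$-strongly convex losses.
\begin{itemize}
\item[(i)] Given $n\ge\kappa p$ and $0<s^2\le M_*^2/\kappa$ with $p\ge6L$: the losses are $2M_*$-Lipschitz on $\cW$, $\|\nabla f(w^*;z)\|\le M_*$, $\sigma^2=2\gamma F^*=s^2$, and $\cE(\hat w)\gtrsim\cR$ with probability at least $\delta$.
\item[(ii)] Given $12\le p\le n$: some $\varepsilon>0$ satisfies \eqref{eq:eps}, and $\cE(\hat w)\gtrsim\frac{\kappa p}{n}\cdot\frac{\varepsilon^2}{\mu}$ with probability at least $\delta^{3/4}/2$.
\item[(iii)] Given $n$: we have $F^*=0$ and $\xi=0$, and with probability at least $1/2$ some $w$ satisfies $\cE(w)\ge\kappa\Delta_S(w)/2>0$.
\end{itemize}
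\end{theorem}

\begin{remark}
Part (i) matches \eqref{eq:ermb} in all parameters in the stated range. It is a lower bound for ERM, not for arbitrary estimators. By (ii), the requirement $n\gtrsim\kappa p$ in the convex case of Theorem~\ref{thm:main} cannot be weakened in order. By (iii), the coefficient $\Lambda=\kappa$ cannot be reduced in order.
\end{remark}

\subsection{Projected Gradient Descent}

Fix $w_1\in\cW$ and put $\Delta_1=(M_*+\gamma\|w_1-w^*\|)^2/(2\mu)$. PGD iterates $w_{t+1}=\Pi_\cW(w_t-\nabla F_S(w_t)/\gamma)$.

\begin{theorem}\label{thm:pgd}
With probability at least $1-\delta$, for all $T\ge0$,
\[
F(w_{T+1})-F^*\lesssim\cR+\Lambda e^{-T/(5\kappa)}\Delta_1.
\]
\end{theorem}

\begin{remark}
PGD thus attains the rate of ERM after $O(\kappa\log(e+n\Delta_1/\cR))$ steps. The proof does not compare trajectories on different samples, so the update need not be a contraction.
\end{remark}

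\subsection{Stochastic Gradient Descent}

Let $\cW=\R^d$. SGD iterates $w_{t+1}=w_t-\eta_t\nabla f(w_t;z_{i_t})$, with independent indices $i_t$ uniform on $[n]$. Write $\E_A$ for the expectation over these indices.

\begin{theorem}\label{thm:sgd}
In case (b), take $\eta_t=2/(\mu(t+2\kappa^2))$. With probability at least $1-\delta$, for all $T\ge1$,
\[
\E_AF(w_{T+1})-F^*\lesssim\cR+\frac{\kappa^3}{T}\Big(F^*+\frac{M_*^2p}{\mu n}\Big)+\frac{\kappa^5\Delta_1}{T^2}.
\]
\end{theorem}

\begin{remark}
If $F^*=O(1/n)$ and the other parameters are fixed, then $T\asymp n$ gives $O(1/n^2)$. Theorem~6 of \citep{zhu} bounds the same quantity by $O(\log^2(n)/n^2)$ with $T\asymp n^2$. The optimization recursion behind this gain is standard. Theorem~\ref{thm:main} transfers it to the population risk with no further factor of $p$ or $\log n$.
\end{remark}

\section{Conclusion}

Under smoothness and the empirical PL condition, high probability risk bounds need no worst-case stability term. Once $n\gtrsim\kappa\log(1/\delta)$, ERM with convex losses is controlled by the mean gradient at the optimum, and ERM with nonnegative losses has the low-noise rate \eqref{eq:ermb}. We leave open whether the term $\delta^2\log\kappa$ in Theorem~\ref{thm:main}(ii) is necessary, and whether $\Lambda=\kappa$ is possible for nonconvex losses with active constraints.

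\begin{thebibliography}{99}
\small
\bibitem{bou02} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334, 2002.
\bibitem{be02} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem{bkz20} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem{cp18} Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. \emph{ICML}, 2018.
\bibitem{ddxz21} D. Davis, D. Drusvyatskiy, L. Xiao and J. Zhang. From low probability to high confidence in stochastic convex optimization. \emph{JMLR}, 22, 2021.
\bibitem{dew26} P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
\bibitem{fl24} J. Fan and Y. Lei. High-probability generalization bounds for pointwise uniformly stable algorithms. \emph{Appl. Comput. Harmon. Anal.}, 70, 2024.
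\bibitem{fv19} V. Feldman and J. Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019.
\bibitem{hj74} J. Hoffmann-J\o rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.}, 52, 1974.
\bibitem{hs16} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 17, 2016.
\bibitem{kns16} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{kz21} Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. \emph{NeurIPS}, 2021.
\bibitem{lt91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{ly21} Y. Lei and Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. \emph{ICLR}, 2021.
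\bibitem{nn26a} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{nn26b} T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem{py11} G. Papandreou and A. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. \emph{ICCV}, 2011.
\bibitem{pin94} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem{ssss09} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. \emph{COLT}, 2009.
\bibitem{sst10} N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
\bibitem{tak67} L. Tak\'acs. \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.
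\bibitem{xz20} Y. Xu and A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186, 2020.
\bibitem{zyj17} L. Zhang, T. Yang and R. Jin. Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. \emph{COLT}, 2017.
\bibitem{zhu} B. Zhu, S. Li, M. Yi and Y. Liu. Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766, 2024.
\end{thebibliography}

\appendix

\section{Additional Lemmata}

The results in this section are known. We include short derivations of the forms we use.

\begin{lemma}[Self-bounding property, cf.\ \citep{sst10}]\label{lem:self}
If $g\ge0$ is $\gamma$-smooth on $\R^d$, then $\|\nabla g\|^2\le2\gamma g$, and $\sqrt g$ is $\sqrt{\gamma/2}$-Lipschitz.
\end{lemma}
\begin{proof}
We have $0\le g(w-\nabla g(w)/\gamma)\le g(w)-\|\nabla g(w)\|^2/(2\gamma)$. For the second claim, differentiate $\sqrt{g+c}$ and let $c\downarrow0$.
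\end{proof}

\begin{lemma}[Quadratic growth, cf.\ \citep{kns16}]\label{lem:qg}
A smooth $\mu$-PL function $G$ attains its infimum $G^*$ on $\cW$, and $\frac\mu2\operatorname{dist}(w,\arg\min_\cW G)^2\le G(w)-G^*$ for all $w\in\cW$.
\end{lemma}
\begin{proof}
Take $0<c<\sqrt{\mu/2}$ and let $u$ minimize the coercive function $\sqrt{G(u)-G^*}+c\|u-w\|$ on $\cW$. If $G(u)>G^*$, first-order optimality gives $y\in N(u)$ with $\|\nabla G(u)+y\|^2\le4c^2(G(u)-G^*)$, contradicting \eqref{eq:pl}. Hence $G(u)=G^*$ and $c\|u-w\|\le\sqrt{G(w)-G^*}$. Let $c\uparrow\sqrt{\mu/2}$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_n$ be i.i.d.\ centered vectors with $\|Y_i\|\le B$, $\E\|Y_i\|^2\le s^2$, covariance $\Sigma_Y$ and average $\bar Y$. Let $W_1,\dots,W_n$ be i.i.d.\ in $[0,B]$ with average $\bar W$. For $p\ge1$, each of the following holds with probability at least $1-e^{-p}$:
\begin{align}
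\|\bar Y\|&\le8s\sqrt{\frac pn}+\frac{8Bp}{n\log(e+B^2p/(ns^2))},\label{eq:bennett}\\
\|\bar Y\|&\lesssim\frac{s}{\sqrt n}+\sqrt{\frac{\|\Sigma_Y\|p}{n}}+\frac{Bp}{n},\label{eq:tal}\\
\bar W&\le2\E W_1+\frac{Bp}{n}.\label{eq:chernoff}
\end{align}
\end{lemma}
\begin{proof}
Pinelis \citep[Theorem~3.4]{pin94} gives $\Prob(n\|\bar Y\|\ge r)\le2\exp\big(-\frac{ns^2}{B^2}h(\frac{Br}{ns^2})\big)$, where $h(u)=(1+u)\log(1+u)-u\ge\frac u2\log(1+u)$. Put $x=B^2p/(ns^2)$, $y=8/\sqrt x+8/\log(e+x)$ and $r=Bpy$. Considering $x\le1$ and $x>1$ separately gives $y\log(1+xy)\ge y\log(1+\sqrt x)\ge4$. The probability is therefore at most $2e^{-2p}\le e^{-p}$, which proves \eqref{eq:bennett}.

Inequality \eqref{eq:tal} is Bousquet's inequality \citep{bou02} for linear functionals of norm at most one, combined with $\E\|\bar Y\|\le s/\sqrt n$. Inequality \eqref{eq:chernoff} follows from $\E e^{W_1/B}\le e^{2\E W_1/B}$ and Markov's inequality.
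\end{proof}

\begin{lemma}[L\'evy's inequalities {\citep[Proposition~2.3]{lt91}}]\label{lem:levy}
For independent symmetric random vectors $X_1,\dots,X_n$ and $t>0$, both $\Prob(\max_i\|X_i\|>t)$ and $\Prob(\max_k\|\sum_{i\le k}X_i\|>t)$ are at most $2\Prob(\|\sum_{i\le n}X_i\|>t)$.
\end{lemma}

\section{Proofs of Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:exp}}

\begin{lemma}\label{lem:ballot}
Let $E_1,\dots,E_n$ be independent standard exponential variables and let $c_1,\dots,c_n\ge0$. With probability at least $1-\sum_ic_i^2$,
\[
\sum_{i\in I}E_i>\frac12\Big(\sum_{i\in I}c_i\Big)^2\qquad\text{for every nonempty }I\subseteq[n].
\]
\end{lemma}
\begin{proof}
Indices with $c_i=0$ can be discarded. Realize $T_i=E_i/c_i$ as the first jump of a Poisson process $N_i$ of rate $c_i$, independently over $i$. The process $Y(t)=\sum_ic_iN_i(t)$ has stationary independent increments. For each $h>0$, the sequence $Y(kh)/(kh)$, $k\ge1$, is therefore a nonnegative reverse martingale with mean $\sum_ic_i^2$. Apply Doob's maximal inequality, let $h=2^{-j}\downarrow0$, and use right continuity. This gives the ballot inequality
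\[
\Prob\big(Y(t)>t\text{ for some }t>0\big)\le\sum_ic_i^2.
\]
Outside this event, $T_i\ge Y(T_i)\ge\sum_{j\in I:\,T_j\le T_i}c_j$ for every $I$ and $i\in I$. Hence
\[
\sum_{i\in I}E_i=\sum_{i\in I}c_iT_i\ge\frac12\Big(\sum_{i\in I}c_i\Big)^2+\frac12\sum_{i\in I}c_i^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Condition on $(S,S')$. For $x\in\{0,1\}^n$, let $S_x$ take $z_i$ where $x_i=0$ and $z_i'$ where $x_i=1$. Let $a_i(x),b_i(x)$ be the slopes and sensitivities at $(S_x,S_{\mathbf1-x})$. Call $x$ admissible if $S_x\in\cG$. Take independent symmetric logistic variables $U_i$, so that $\Prob(U_i>u)=1/(1+e^u)$. For admissible $x$ define
\[
\Psi(x)=2\lambda\Phi(S_x)+\sum_ix_iU_i.
\]
Let $A_x$ be the event that $x$ is the unique minimizer of $\Psi$ among admissible points.

Fix an admissible $x$. Put $V_i=2\lambda a_i(x)+(1-2x_i)U_i$ and $c_i=2\sqrt\lambda\,b_i(x)$. If flipping the coordinates in $I$ gives an admissible point $x^I$, then \eqref{eq:value} yields
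\[
\Psi(x^I)-\Psi(x)\ge\sum_{i\in I}V_i-\frac12\Big(\sum_{i\in I}c_i\Big)^2.
\]
The $V_i$ are independent, and for $u\ge0$,
\[
\Prob(V_i>0)=\frac{e^{\lambda a_i(x)}}{2\cosh(\lambda a_i(x))},\qquad
\Prob(V_i>u\mid V_i>0)=\frac{1+e^{-2\lambda a_i(x)}}{1+e^{u-2\lambda a_i(x)}}\ge e^{-u}.
\]
Given that all $V_i$ are positive, they remain independent and stochastically dominate standard exponentials. Lemma~\ref{lem:ballot} thus gives
\[
\Prob(A_x)\ge2^{-n}\Big(1-4\lambda\sum_ib_i(x)^2\Big)_+\prod_i\frac{e^{\lambda a_i(x)}}{\cosh(\lambda a_i(x))}.
\]
The events $A_x$ are disjoint, so the right sides sum over admissible $x$ to at most one. Take the expectation over $(S,S')$. For each $x$, the pair $(S_x,S_{\mathbf1-x})$ has the law of $(S,S')$, and the theorem follows.
\end{proof}

\subsection{The Gradient Noise at the Optimum}

Put $X_i=\xi(z_i')-\xi(z_i)$. The next lemma extracts what we need from a single quantile of $\|\xi_S\|$.

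\begin{lemma}\label{lem:noise}
Suppose that $\delta\le1/256$ and $\Prob(\|\xi_S\|>\varepsilon)\le\delta$. With probability at least $1-5\delta$,
\begin{equation}\label{eq:noise}
\sum_i\|X_i\|^2\le576n^2\varepsilon^2\qquad\text{and}\qquad
\sup_{\|y\|\le p/(8n\varepsilon)}\ \sum_i\log\cosh\ip{X_i}{y}\le2p.
\end{equation}
\end{lemma}
\begin{proof}
Let $t=2n\varepsilon$ and $Y_i=X_i\mathbf1\{\|X_i\|\le t\}$. The $X_i$ are i.i.d.\ and symmetric, and $\Prob(\|\sum_iX_i\|>t)\le2\delta$. By Lemma~\ref{lem:levy}, with probability at least $1-4\delta$ we have $Y_i=X_i$ for all $i$. Since $2Y_i-X_i$ has the law of $X_i$, we also have $\Prob(\|\sum_iY_i\|>t)\le4\delta$.

Read $Y_1,\dots,Y_n$ in order, and close a block each time the sum of the current block has norm greater than $t$. A closed block has sum of norm at most $2t$. Given the past, a further block closes with probability at most $8\delta$, by Lemma~\ref{lem:levy} and the i.i.d.\ property. Therefore $\Prob(\|\sum_iY_i\|\ge2kt)\le(8\delta)^k$ for all integers $k\ge0$. With $\theta=p/(4t)=p/(8n\varepsilon)$,
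\[
\E e^{\theta\|\sum_iY_i\|}\le\sum_{k\ge0}\delta^{-(k+1)/2}(8\delta)^k\le2\delta^{-1/2}.
\]
Let $r_i$ be independent uniform signs and let $W=\theta\|\sum_ir_iY_i\|$. By symmetry and Markov's inequality, $\E_re^W\le e^{2p}$ except with probability $2\delta^{3/2}\le\delta$. On this event, for $\|y\|\le\theta$,
\[
\prod_i\cosh\ip{Y_i}{y}=\E_re^{\ip{\sum_ir_iY_i}{y}}\le e^{2p}.
\]
Also $W^2\le8p^2+2(W-2p)_+^2\le8p^2+2e^{W-2p}$. Hence $\theta^2\sum_i\|Y_i\|^2=\E_rW^2\le9p^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Taking $C\ge256$, we may assume $\delta\le1/256$. Put $\alpha=p/n$ and assume $\kappa\alpha\le1/K$, where $K\ge384$ is a universal constant fixed in Step~5. Implied constants in Steps 1--4 do not depend on $K$. Let $\cG$ be the set of samples for which $F_S$ is $\mu$-PL.

\paragraph{Step 1: deterministic estimates.}
Define
\begin{gather*}
\ell(w;z)=f(w;z)-f(w^*;z),\qquad m(w)=\ip{\nabla F(w^*)}{w-w^*},\\
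D(w;z)=\ell(w;z)-\ip{\nabla f(w^*;z)}{w-w^*}.
\end{gather*}
Then $m\ge0$ on $\cW$, and
\begin{equation}\label{eq:decomp}
\ell(w;z)=m(w)+\ip{\xi(z)}{w-w^*}+D(w;z),\qquad
\nabla f(w;z)=\nabla F(w^*)+\xi(z)+\nabla D(w;z).
\end{equation}
Fix $S\in\cG$. Write $v=v_S$ and $r=\|v-w^*\|$, and abbreviate $D(v;z)$ and $\nabla D(v;z)$ to $D(z)$ and $\nabla D(z)$. Apply \eqref{eq:pl} to $F_S$ at $w^*$ with $y=-\nabla F(w^*)$, and then Lemma~\ref{lem:qg}. This gives
\begin{equation}\label{eq:radius}
\Delta_S(w^*)\le\frac{\|\xi_S\|^2}{2\mu},\qquad r\le\frac{\|\xi_S\|}{\mu}.
\end{equation}
By \eqref{eq:decomp}, $\cE(v)=m(v)+PD$. Since $P_S\ell(v;\cdot)\le0$, also $m(v)+P_SD\le\|\xi_S\|^2/\mu$. Thus
\begin{equation}\label{eq:gap}
PD\le\cE(v),\qquad P_SD\le\frac{\|\xi_S\|^2}{\mu},\qquad PD-P_SD\ge\cE(v)-\frac{\|\xi_S\|^2}{\mu}.
\end{equation}
Smoothness gives $|D|\le\gamma r^2/2$, so
\begin{equation}\label{eq:crude}
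\cE(v)\le2\kappa\|\xi_S\|^2/\mu.
\end{equation}

Let $\Gamma(z)=\max\{\|\nabla D(z)\|^2,D(z)^2/r^2\}$, with $\Gamma=0$ if $r=0$. Always $\Gamma\le\gamma^2r^2$. In case (a), $D(\cdot;z)$ is nonnegative and $\gamma$-smooth, so Lemma~\ref{lem:self} gives $\Gamma\le2\gamma D$. In case (b), put $g(z)=f(v;z)+f(w^*;z)$. The same lemma gives
\[
\|\nabla D(z)\|^2\le4\gamma g(z),\qquad \ell(v;z)^2\le\gamma r^2g(z),\qquad \ip{\nabla f(w^*;z)}{v-w^*}^2\le2\gamma r^2g(z),
\]
and so $\Gamma\le6\gamma g$. Consequently,
\begin{equation}\label{eq:Gamma}
P\Gamma\le12\nu+6\gamma\cE(v),\qquad
P_S\Gamma\le\begin{cases}2\kappa\|\xi_S\|^2&\text{in case (a)},\\ 12\gamma F_S(w^*)&\text{in case (b)}.\end{cases}
\end{equation}

\paragraph{Step 2: a corrected optimal value.}
For $S\in\cG$ define
\[
\Phi(S)=\min_{w\in\cW}\sum_i\ell(w;z_i)+\frac n\mu\|\xi_S\|^2,\qquad u=v-w^*+\frac2\mu\xi_S.
\]
By \eqref{eq:radius}, $0\le\Phi(S)\le n\|\xi_S\|^2/\mu$ and $\|u\|\le3\|\xi_S\|/\mu$. We claim that $\Phi$ is stable in value, with
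\[
a_i=\ip{X_i}{u}+D(z_i')-D(z_i),\qquad b_i=\frac{\|\nabla D(z_i')-\nabla D(z_i)\|}{\sqrt{\mu n}}.
\]
Let $S^I\in\cG$ and put $X_I=\sum_{i\in I}X_i$. Apply \eqref{eq:pl} to $F_{S^I}$ at $v$ with $y=-\nabla F_S(v)$. By \eqref{eq:decomp},
\[
n\Delta_{S^I}(v)\le\frac1{2\mu n}\Big\|X_I+\sum_{i\in I}\big(\nabla D(z_i')-\nabla D(z_i)\big)\Big\|^2\le\frac{\|X_I\|^2}{\mu n}+\Big(\sum_{i\in I}b_i\Big)^2.
\]
When $S$ is replaced by $S^I$, the two terms of $\Phi$ change by exactly
\[
\ip{X_I}{v-w^*}+\sum_{i\in I}\big(D(z_i')-D(z_i)\big)-n\Delta_{S^I}(v)
\qquad\text{and}\qquad
\frac2\mu\ip{X_I}{\xi_S}+\frac{\|X_I\|^2}{\mu n}.
\]
On adding them, the terms in $\|X_I\|^2$ cancel and the claim follows. We record that
\begin{equation}\label{eq:sums}
\frac1n\sum_ia_i=\ip{\xi_{S'}-\xi_S}{u}+P_{S'}D-P_SD,\qquad
\sum_ib_i^2\le\frac2\mu(P_S\Gamma+P_{S'}\Gamma).
\end{equation}

\paragraph{Step 3: a good set of samples.}
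Let $H$ be the event that \eqref{eq:noise} holds and $\|\xi_{S'}\|\le\varepsilon$. Then $\Prob(H^c)\le6\delta$. Let $\Omega$ be the set of $S$ such that $\|\xi_S\|\le\varepsilon$ and $\Prob(H^c\mid S)\le1/8$. By Markov's inequality, $\Prob(\Omega^c)\le49\delta$.

In case (b) we shrink $\Omega$. Let $B=\{z:f(w^*;z)>F^*/\alpha\}$ and $J=\{i:z_i\notin B\}$, so that $\rho(B)\le\alpha$. We require in addition that
\begin{equation}\label{eq:J}
n-|J|\le3p,\qquad\frac1n\sum_{i\in J}f(w^*;z_i)\le3F^*,\qquad\Big\|\frac1n\sum_{i\in J}\xi(z_i)\Big\|\lesssim\sqrt{\nu\alpha}.
\end{equation}
If $F^*=0$, these hold almost surely. Otherwise each fails with probability at most $\delta$. For the first two, use \eqref{eq:chernoff}. For the third, Lemma~\ref{lem:self} gives $P\|\xi\|^2\le2\nu$, and $\|\xi\|\le2\sqrt{2\nu/\alpha}$ outside $B$. Also $\|P(\xi\mathbf1_{B^c})\|=\|P(\xi\mathbf1_B)\|\le\sqrt{2\nu\alpha}$. Now apply \eqref{eq:bennett} to $\xi\mathbf1_{B^c}$ minus its mean. In both cases, then, $\Prob(\Omega^c)\le52\delta$.

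For $S\in\Omega\cap\cG$ we claim
\begin{equation}\label{eq:good}
r^2\le\tau/\mu,\qquad P_S\|\xi\|^2\lesssim n\varepsilon^2,\qquad P_S\Gamma\lesssim\nu+\gamma\tau.
\end{equation}
The first bound follows from \eqref{eq:radius}. For the second, note that $\sigma^2=n\E\|\xi_S\|^2\le n\varepsilon^2$. Given $S$, with positive probability both $H$ and $\sum_i\|\xi(z_i')\|^2\le2n^2\varepsilon^2$ hold. Choose such an $S'$ and use $\xi(z_i)=\xi(z_i')-X_i$.

The third bound follows from \eqref{eq:Gamma} in case (a). In case (b), \eqref{eq:J} and $\|\xi_S\|\le\varepsilon$ give $\|\frac1n\sum_{i\notin J}\xi(z_i)\|\lesssim\sqrt{\mu\tau}$. Using $P_S\ell(v;\cdot)\le0$, \eqref{eq:decomp}, $m(v)\ge0$ and $\kappa\alpha\le1$, we get
\[
\frac1n\sum_{i\in J}\ell(v;z_i)\le-\frac1n\sum_{i\notin J}\ell(v;z_i)\le r\Big\|\frac1n\sum_{i\notin J}\xi(z_i)\Big\|+\frac32\alpha\gamma r^2\lesssim\tau.
\]
Therefore
\begin{equation}\label{eq:inliers}
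\frac1n\sum_{i\in J}f(v;z_i)\lesssim F^*+\tau.
\end{equation}
Use $\Gamma\le6\gamma g$ on $J$ and $\Gamma\le\gamma^2r^2$ outside $J$. This gives $P_S\Gamma\lesssim\gamma(F^*+\tau)+\alpha\gamma^2r^2\lesssim\nu+\gamma\tau$, proving \eqref{eq:good}.

\paragraph{Step 4: one level of the excess risk.}
We show that, if $K$ is large enough, then for every $t\ge K\tau$,
\begin{equation}\label{eq:level}
\Prob\big(S\in\Omega\cap\cG,\ t<\cE(v_S)\le2t\big)\le4\delta^2.
\end{equation}
Set $\lambda=8\alpha/t$ and fix $S$ in this event. By \eqref{eq:Gamma}, \eqref{eq:good} and $\nu\alpha\le\mu\tau$,
\begin{equation}\label{eq:small}
\lambda(P_S\Gamma+P\Gamma)\lesssim\frac{\nu\alpha}{t}+\gamma\alpha\le\frac{2\mu}{K}.
\end{equation}
Consider the following three events for $S'$:
\[
H,\qquad P_{S'}\Gamma\le8P\Gamma,\qquad P_{S'}D\ge PD-t/4.
\]
Each of the first two fails with conditional probability at most $1/8$. By Chebyshev's inequality and \eqref{eq:small}, the third fails with probability at most $16r^2P\Gamma/(nt^2)\lesssim K^{-2}$. For large $K$, all three hold with conditional probability at least $1/2$. Suppose that they do.

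First, \eqref{eq:sums} and \eqref{eq:small} give $\lambda\sum_ib_i^2\lesssim1/K$. So $1-4\lambda\sum_ib_i^2\ge1/2$ for large $K$.

Second, \eqref{eq:gap}, \eqref{eq:sums} and $\|u\|\le3\varepsilon/\mu$ give
\[
\lambda\sum_ia_i\ge\lambda n\Big(\cE(v)-\frac t4-\frac{7\varepsilon^2}{\mu}\Big)\ge\frac{\lambda nt}{2}=4p.
\]

Third, $\|2\lambda u\|\le48p/(Kn\varepsilon)\le p/(8n\varepsilon)$, so \eqref{eq:noise} applies to $2\lambda u$. Convexity of $\log\cosh$ and the bound $\log\cosh x\le x^2/2$ give $\log\cosh(x+y)\le\frac12\log\cosh(2x)+y^2$. Hence
\[
\sum_i\log\cosh(\lambda a_i)\le p+2\lambda^2nr^2(P_S\Gamma+P_{S'}\Gamma).
\]
By \eqref{eq:small}, the last term is $\lesssim\lambda n\tau/K\le8p/K^2$. It is at most $p$ for large $K$.

The integrand in Theorem~\ref{thm:exp} is therefore at least $e^{2p}/2$ with conditional probability at least $1/2$. The integrand is nonnegative everywhere, so \eqref{eq:level} follows.

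\paragraph{Step 5: summing over levels.}
Apply \eqref{eq:level} with $t=2^jK\tau$, $j\ge0$. By \eqref{eq:crude}, $\cE(v_S)\le2\kappa\tau$ on $\Omega\cap\cG$, so at most $\log_2\kappa$ levels are nonempty. This proves part (ii).

From now on assume $\cG=\cZ^n$. To remove $\log\kappa$ we use a bound in expectation, in the spirit of \citep{ly21}. Since $\E\Phi(S^{\{i\}})=\E\Phi(S)$, inequality \eqref{eq:value} for singletons gives $\E\sum_ia_i\le\E\sum_ib_i^2$. All terms are integrable by \eqref{eq:radius} and $\sigma^2<\infty$. With \eqref{eq:gap}, \eqref{eq:Gamma} and \eqref{eq:sums}, this yields
\[
n\Big(\E\cE(v_S)-\frac{4\varepsilon^2}{\mu}\Big)\le\frac2\mu\big(24\nu+6\gamma\E\cE(v_S)+2\kappa\varepsilon^2\big).
\]
As $n\ge384\kappa$, we get $\E\cE(v_S)\le50\tau\le K\tau$. By Markov's inequality and \eqref{eq:level}, level $j$ has probability at most $\min\{4\delta^2,2^{-j}\}\le2\delta\,2^{-j/2}$. These bounds sum to at most $7\delta$. Fix $K$ large enough for Step~4. With probability at least $1-59\delta$,
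\begin{equation}\label{eq:final}
S\in\Omega\qquad\text{and}\qquad\cE(v_S)\le K\tau.
\end{equation}
The rest of the proof is deterministic and assumes \eqref{eq:final}.

\paragraph{Step 6: all empirical minimizers.}
Let $\hat w$ minimize $F_S$ and put $h(z)=f(\hat w;z)-f(v;z)$, so that $P_Sh=0$. Let $T$ be the sample $S$ with $z_i$ replaced by an arbitrary $z$. Then $n(F_T(\hat w)-F_T(v))=h(z)-h(z_i)$. Apply \eqref{eq:pl} to $F_T$ at $v$ and at $\hat w$, with $y=-\nabla F_S$ at that point. This gives
\begin{equation}\label{eq:swap}
-\frac{\|\nabla f(v;z)-\nabla f(v;z_i)\|^2}{2\mu n}\le h(z)-h(z_i)\le\frac{\|\nabla f(\hat w;z)-\nabla f(\hat w;z_i)\|^2}{2\mu n}.
\end{equation}

In case (a), the Bregman divergences $h(z_i)-\ip{\nabla f(v;z_i)}{\hat w-v}$ are nonnegative, and their sum is $-n\ip{\nabla F_S(v)}{\hat w-v}\le0$. So all of them vanish, and Lemma~\ref{lem:self} gives $\nabla f(\hat w;z_i)=\nabla f(v;z_i)$. Also $P\|\nabla D(\hat w;\cdot)\|^2\le2\gamma PD(\hat w;\cdot)\le2\gamma\cE(\hat w)$. Average the upper bound in \eqref{eq:swap} over $i\in[n]$ and $z\sim\rho$, and use \eqref{eq:decomp}:
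\[
\cE(\hat w)-\cE(v)\le\frac{2}{\mu n}\big(\sigma^2+P_S\|\xi\|^2+2\gamma\cE(\hat w)+P_S\Gamma\big).
\]
By \eqref{eq:good} and $4\kappa/n\le1/2$, this gives $\cE(\hat w)\lesssim\tau$.

In case (b), take $z=z_j$ in the lower bound of \eqref{eq:swap}. That bound is symmetric in $i$ and $j$, so it controls $|h(z_i)-h(z_j)|$. Averaging over both indices and using $P_Sh=0$, \eqref{eq:decomp} and \eqref{eq:good}, we obtain
\[
P_S|h|\le\frac{4}{\mu n}\big(P_S\|\xi\|^2+P_S\Gamma\big)\lesssim\tau.
\]
Now average the upper bound in \eqref{eq:swap} over $i\in J$ and $z\sim\rho$. Since $|J|\ge n/2$, Lemma~\ref{lem:self} gives
\[
\cE(\hat w)-\cE(v)\le2P_S|h|+\frac{2\kappa}{n}\Big(F^*+\cE(\hat w)+\frac2n\sum_{i\in J}f(v;z_i)+2P_S|h|\Big).
\]
By \eqref{eq:inliers} and $\kappa F^*/n\le\tau$, again $\cE(\hat w)\lesssim\tau$.

\paragraph{Step 7: arbitrary points.}
Let $w\in\cW$, let $\hat w$ be a nearest empirical minimizer, and put $\omega=\|w-\hat w\|$. Lemma~\ref{lem:qg} gives $\omega^2\le2\Delta_S(w)/\mu$.

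If $w^*$ minimizes $F$ on $\R^d$, Lemma~\ref{lem:self} applies to $\cE$. It gives $\cE(w)\le2\cE(\hat w)+\gamma\omega^2\lesssim\tau+\kappa\Delta_S(w)$.

In case (a), Step~6 shows that
\[
q:=\nabla F(\hat w)-\nabla F_S(\hat w)=P\nabla D(\hat w;\cdot)-P_S\nabla D(v;\cdot)-\xi_S,
\]
and so $\|q\|^2\lesssim\gamma\tau$. Since $F-F_S$ is $2\gamma$-smooth,
\[
\cE(w)\le\cE(\hat w)+\Delta_S(w)+\|q\|\omega+\gamma\omega^2\lesssim\tau+\kappa\Delta_S(w).
\]

In the remaining case (b), $\|\nabla F(\hat w)\|^2\le2\gamma F(\hat w)\lesssim\nu+\gamma\tau\lesssim\mu\tau/\alpha$. Therefore
\[
\cE(w)\le\cE(\hat w)+\|\nabla F(\hat w)\|\omega+\gamma\omega^2/2\lesssim\tau+\Delta_S(w)/\alpha.
\]
This proves part (i). \qed

\section{Proofs of ERM}

\begin{proof}[Proof of Theorem \ref{thm:erm}]
We have $\|\xi\|\le2M_*$ and $\sigma^2\le s^2$, using Lemma~\ref{lem:self} in case (b). Apply Theorem~\ref{thm:main}(i) with $\delta/C$ in place of $\delta$, which increases $p$ by at most a constant factor. If $s>0$, the right side of \eqref{eq:bennett} is a valid $\varepsilon$ and gives $\tau\lesssim\cR$. If $s=0$, then $\nu=0$ and $\xi=0$ almost surely, and we let $\varepsilon\downarrow0$. Using \eqref{eq:tal} in place of \eqref{eq:bennett} gives \eqref{eq:erma}.
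\end{proof}

The lower bounds use the following standard converse to Bennett's inequality.

\begin{lemma}\label{lem:anti}
Let $z_1,\dots,z_n$ be i.i.d., equal to $\pm1$ with probability $q/2>0$ each and to $0$ otherwise. Put $L=\log(e+p/(nq))$. If $6L\le p\le n$, then with probability at least $e^{-p/2}/2$,
\[
\sum_iz_i\gtrsim\sqrt{nqp}+p/L.
\]
\end{lemma}
\begin{proof}
Put $x=p/(nq)$. Form $k=\lfloor p/(6L)\rfloor\ge p/(12L)$ disjoint blocks of size $b=\lfloor n/k\rfloor\ge n/(2k)\ge n/p$. A block sum $W$ is symmetric and integer valued, with $\E W^2=bq$ and $\E W^4\le bq+3b^2q^2$. The Paley--Zygmund inequality for $W^2$ gives
\[
\Prob\big(W\ge\max\{1,\sqrt{bq}/2\}\big)\ge\frac{9}{32(3+x)}\ge e^{-3L}.
\]
With probability at least $e^{-p/2}/2$, this holds in every block and the leftover terms have nonnegative sum. Then $\sum_iz_i\gtrsim p/L+\sqrt{nqp/L}$. If $x\le1$, then $L\le2$. If $x>1$, then $\sqrt{nqp}=p/\sqrt x\le2p/L$. The claim follows in both cases.
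\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $Z$ have the law in Lemma~\ref{lem:anti} with $q=s^2/M_*^2\le1/\kappa$. The two definitions of $L$ then agree. On $\cW=[-M_*/\gamma,M_*/\gamma]$ take
\[
f(w;0)=\frac\mu2w^2,\qquad f(w;\pm1)=\frac\gamma2\Big(w\mp\frac{M_*}{\gamma}\Big)^2.
\]
These losses are $2M_*$-Lipschitz on $\cW$. We have $w^*=0$, $\nabla f(0;z)=-M_*z$ and $\sigma^2=2\gamma F^*=s^2$. With $N=\sum_i|z_i|$,
\[
\hat w=\frac{M_*\sum_iz_i}{\mu(n-N)+\gamma N}.
\]
By \eqref{eq:chernoff}, $N\le2nq+p\le3n/\kappa$ except with probability $e^{-p}$, and then the denominator is at most $4\mu n$. Lemma~\ref{lem:anti} gives $\cE(\hat w)\ge\mu\hat w^2/2\gtrsim\cR$ with probability at least $e^{-p/2}/2-e^{-p}$. This is at least $e^{-p}$ because $p\ge6$.

(ii) On $\cW=\R$ take $f(w;0)=\gamma w^2/2$ and $f(w;\pm1)=\mu(w\mp1)^2/2$. Let $\Prob(Z=0)=p/(8n)$, with the two signs equally likely. Then $w^*=0$ and $\xi(z)=-\mu z$. By Hoeffding's inequality, $\varepsilon=2\mu\sqrt{p/n}$ satisfies \eqref{eq:eps}.

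The sample contains no zero with probability at least $e^{-p/4}$. Given this, $\hat w$ is the average of $n$ uniform signs. Lemma~\ref{lem:anti} with $q=1$ gives $\hat w^2\gtrsim p/n$ with conditional probability at least $e^{-p/2}/2$. On that event,
\[
\cE(\hat w)\ge\frac{\gamma p}{16n}\hat w^2\gtrsim\frac{\kappa p}{n}\cdot\frac{\varepsilon^2}{\mu}.
\]

(iii) Let $d=2^n$ and $\cW=\R^d$. Let $Z$ be uniform on $\{0,1\}^d$ and take $f(w;z)=\frac12\sum_j(\mu+(\gamma-\mu)z(j))w_j^2$. Then $w^*=0$, $F^*=0$ and $\xi=0$. With probability $1-(1-2^{-n})^d\ge1/2$, some coordinate $j$ vanishes in all $n$ observations. The $j$th basis vector $w$ then has $\Delta_S(w)=\mu/2$ and $\cE(w)\ge\gamma/4$.
\end{proof}

\section{Proofs of PGD}

\begin{proof}[Proof of Theorem \ref{thm:pgd}]
By \eqref{eq:pl} with $y=0$ and smoothness, $\Delta_S(w_1)\le\Delta_1$ almost surely. The projection step gives $y_t=\gamma(w_t-w_{t+1})-\nabla F_S(w_t)\in N(w_{t+1})$. From $\ip{y_t}{w_t-w_{t+1}}\le0$ and smoothness,
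\[
\Delta_S(w_t)-\Delta_S(w_{t+1})\ge\frac\gamma2\|w_{t+1}-w_t\|^2,\qquad
\|\nabla F_S(w_{t+1})+y_t\|\le2\gamma\|w_{t+1}-w_t\|.
\]
By \eqref{eq:pl}, $\Delta_S(w_{t+1})\le4\kappa(\Delta_S(w_t)-\Delta_S(w_{t+1}))$. Each step therefore multiplies $\Delta_S$ by at most $4\kappa/(1+4\kappa)\le e^{-1/(5\kappa)}$. Apply Theorem~\ref{thm:erm}.
\end{proof}

\section{Proofs of SGD}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Let $\phi(z)=f(w^*;z)-\inf_wf(w;z)$ and $Q=P_S\phi$. The PL condition for the constant sample $(z,\dots,z)$ gives $0\le\phi(Z)\le M_*^2/(2\mu)$ almost surely. Also $P\phi\le F^*$. By \eqref{eq:chernoff}, $Q\lesssim F^*+M_*^2p/(\mu n)$ with probability at least $1-\delta/2$.

Lemma~\ref{lem:self}, applied to each loss minus its infimum, gives $P_S\|\nabla f(w;\cdot)\|^2\le2\gamma(\Delta_S(w)+Q)$. Put $d_t=\E_A\Delta_S(w_t)$ and $k=t+2\kappa^2$. Smoothness, the PL condition and $\gamma^2\eta_t\le\mu$ yield
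\[
d_{t+1}\le(1-2\mu\eta_t+\gamma^2\eta_t^2)d_t+\gamma^2\eta_t^2Q\le\Big(1-\frac2k\Big)d_t+\frac{4\kappa^2Q}{k^2}.
\]
Multiply by $k(k-1)$ and sum over $t\le T$. Since $d_1\le\Delta_1$,
\[
d_{T+1}\le\frac{4\kappa^4\Delta_1}{T^2}+\frac{4\kappa^2Q}{T}.
\]
Apply Theorem~\ref{thm:erm} at confidence $1-\delta/2$, with $\Lambda=\kappa$. Its event depends only on $S$ and its bound holds for all $w$, so we may substitute $w=w_{T+1}$ and take $\E_A$.
\end{proof}

\end{document}
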